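\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Allocating Mixed Goods with Optimal Fairness\\ at Every Indivisibility Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods and a heterogeneous cake among $n\ge2$ agents with additive utilities.
Li, Li, Liu and Wu (IJCAI 2024) relaxed envy-freeness (EF) and proportionality (PROP) by a fraction $f(\alpha)$ of one good, where an agent's indivisibility ratio $\alpha$ is the part of her total utility that comes from indivisible goods.
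They located the best linear coefficient between $\frac{n^2}{4(n-1)}$ and $n$ for EF, and between $\frac{n-1}{n}$ and $1$ for PROP.
We close both gaps at their lower ends. More generally, we determine the optimal fraction for every $n$ and every $\alpha$.
For EF it is $\max\{0,\frac{n\alpha-1}{(n-1)\alpha}\}$.
For PROP it is an explicit maximum of $n-1$ terms. It can be attained in polynomial time, and there also exists a Pareto optimal allocation attaining it.
Finally, we show that every maximum Nash welfare allocation is envy-free up to an $n\alpha$ fraction of one good, which answers a question of Li et al.\ on Pareto optimality.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estate usually contains some assets that can be cut at will, such as land, and others that must go to a single heir.
Following \citet{BeiEFM}, such \emph{mixed goods} are modeled as a set of indivisible goods together with a cake.
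For the cake alone, one can insist on \emph{envy-freeness} (EF) and \emph{proportionality} (PROP).
For the indivisible goods alone, one settles for EF1 and PROP1, which tolerate an error of one good \citep{Lipton,Budish,CFS}.
It is natural to ask how quickly this error can be reduced as the cake becomes more valuable.

\citet{LLLW} made the question precise.
The \emph{indivisibility ratio} $\alpha_i$ of agent $i$ is her utility for the indivisible goods divided by her utility for everything.
An allocation is EF$f(\alpha)$ if the envy of each agent $i$ toward any bundle is at most $f(\alpha_i)$ times her utility for the best indivisible good in that bundle.
It is PROP$f(\alpha)$ if she misses her proportional share by at most $f(\alpha_i)$ times her utility for the best indivisible good that she does not hold.

For $n$ agents, Li et al.\ proved that EF$n\alpha$ can always be achieved.
They showed that the coefficient $n$ cannot be lowered beyond $\frac{n^2}{4(n-1)}$, and they reached this value for two agents and for identical utilities.
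For proportionality, they proved that PROP$\alpha$ can be achieved, even together with Pareto optimality (PO), and that no coefficient below $\frac{n-1}{n}$ is possible.
They left open the gap for EF, which approaches a factor of four, and the compatibility of EF$n\alpha$ with PO.
This paper settles both questions and also finds the exact guarantee for PROP.

\paragraph{Example}
The EF$n\alpha$ bound was derived from \emph{envy-freeness for mixed goods} (EFM), which forbids envy toward bundles containing cake and requires EF1 otherwise.
Take three agents who share the utility function in Table~\ref{tab:example}.
If one of them receives the four goods and the other two halve the cake, the allocation is EFM, yet the envy equals a whole good.
Our results show that, among three agents, an agent with ratio $0.4$ never needs to tolerate more than a quarter of a good, whatever the other agents' utilities are.
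A quarter is needed if the four goods in the table are merged into one.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|c|c}
\toprule
 & $o_1$ & $o_2$ & $o_3$ & $o_4$ & $C$ & $\alpha$\\
\midrule
$u(\cdot)$ & $0.1$ & $0.1$ & $0.1$ & $0.1$ & $0.6$ & $0.4$\\
\bottomrule
\end{tabular}
\caption{An instance in which EFM permits envy of a whole good.}
\label{tab:example}
\end{table}

\subsection{Main Results}

All results concern $n\ge 2$ agents with nonnegative additive utilities, whose ratios may differ.
Write $x^+=\max\{x,0\}$. For $\alpha\in(0,1]$, define
\begin{equation}\label{eq:functions}
\varphi_n(\alpha)=\frac{(n\alpha-1)^+}{(n-1)\alpha},
\qquad
\psi_n(\alpha)=\max_{k\in\{1,\dots,n-1\}}\frac{k\,(n\alpha-k)^+}{n\,(n-k)\,\alpha},
\end{equation}
and let $\varphi_n(0)=\psi_n(0)=0$. Table~\ref{tab:results} compares our guarantees with the earlier ones.

In Section~\ref{sec:ef}, we prove that EF$f(\alpha)$ allocations exist in all $n$-agent instances \emph{if and only if} $f\ge\varphi_n$ pointwise.
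In particular, the best linear coefficient is exactly $\frac{n^2}{4(n-1)}$.
Existence follows from a stronger statement: every agent's envy can be kept below the value of one good \emph{minus} a $\frac{1}{n-1}$ share of her value for the cake, and there is no envy when this difference is negative.
The allocation is found in polynomial time apart from one consensus division of the cake, which is easy to compute for explicitly given piecewise-constant densities.

In Section~\ref{sec:prop}, we prove that PROP$f(\alpha)$ allocations exist in all $n$-agent instances if and only if $f\ge\psi_n$ pointwise. We compute one in polynomial time with $O(n^2)$ Robertson--Webb queries.
The best linear coefficient is thus exactly $\frac{n-1}{n}$.
Moreover, $\psi_n(\alpha)\le\alpha/(1+\sqrt{1-\alpha})^2$, so for every fixed $\alpha\in(0,1)$ the improvement over PROP$\alpha$ persists as $n$ grows.

In Section~\ref{sec:po}, we turn to efficiency. There, pieces of cake may be arbitrary measurable sets, so that optima are attained.
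We show that a PROP$\psi_n(\alpha)$ and PO allocation always exists.
We also show that every maximum Nash welfare allocation is EF$n\alpha$.
The coefficient $n$ is tight for this rule, but we do not determine the best EF coefficient among all PO allocations.

\begin{table}[ht]
\centering
\begin{tabular}{lcll}
\toprule
 & \citet{LLLW} & This paper & Status\\
\midrule
EF & $n\alpha$ & $\varphi_n(\alpha)\le\frac{n^2}{4(n-1)}\alpha$ & optimal for all $n,\alpha$\\[2pt]
PROP & $\alpha$ & $\psi_n(\alpha)\le\frac{n-1}{n}\alpha$ & optimal for all $n,\alpha$\\[2pt]
PROP and PO & $\alpha$ & $\psi_n(\alpha)$ & optimal for all $n,\alpha$\\[2pt]
EF and PO & $\alpha$, for $n=2$ only & $\min\{1,n\alpha\}$ & coefficient within a factor $4$\\
\bottomrule
\end{tabular}
\caption{Fractions $f(\alpha)$ that can always be guaranteed.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Mixed fair division is surveyed by \citet{Survey}.
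\citet{BeiEFM} introduced EFM and proved its existence, and \citet{BeiMMS} studied maximin shares, using a homogeneous cake as a stand-in for a heterogeneous one.
The envy properties of maximum Nash welfare with mixed goods were examined by \citet{CKMPSW} and \citet{NS}.
The work closest to ours is that of \citet{LLLW}. The fairness notions are theirs, our impossibility instances are theirs with the parameters left free, and our analysis of Nash welfare starts from one of their inequalities.

Our EF result draws on fair division with subsidies.
\citet{HS} obtained envy-eliminating payments from heaviest paths in the envy graph.
\citet{BDNSV} used iterated maximum-weight matchings to show that one dollar per agent suffices when no good is worth more than a dollar. \citet{LMS} extended this to chores and gave a short telescoping proof.
\citet{ALMS} used envy-freeable allocations to obtain EFM with goods, chores and a cake.
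For proportionality with subsidies, see \citet{WZZ}.
The subsidy theorems supply enough money to remove all unfairness. In our setting the cake is fixed, and it may be ample for one agent and negligible for another.
To handle this, we discount every arc of the envy graph by the envy that is to be tolerated on it, and we show that the discount on the \emph{last} arc alone controls a whole path.

Our PROP results use the reduction to a common ranking of the goods due to \citet{BL}, together with moving-knife and bag-filling steps as in \citet{DS} and \citet{LLLW}.

\section{Preliminaries}\label{sec:prelim}

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$.
An instance has agents $N=[n]$ with $n\ge2$, a set $M$ of $m$ indivisible goods, and a cake $C=[0,1]$.
Agent $i$ has a nonnegative value for each good and a nonnegative integrable density on $C$. Together they define an additive utility $u_i$, normalized by $u_i(M\cup C)=1$.
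An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ consists of bundles $A_i=M_i\cup C_i$, where the $M_i$ partition $M$ and the $C_i$ form a measurable partition of $C$.
The allocations in Sections~\ref{sec:ef} and~\ref{sec:prop} need only finite unions of intervals.

\begin{definition}[Indivisibility Ratio]
The \emph{indivisibility ratio} of agent $i$ is $\alpha_i=u_i(M)$. We write $c_i=u_i(C)=1-\alpha_i$.
\end{definition}

For $S\subseteq M$, let $w_i(S)=\max_{o\in S}u_i(o)$, with $w_i(\emptyset)=0$.

\begin{definition}[EF$f(\alpha)$ \& PROP$f(\alpha)$]
Let $f\colon[0,1]\to\mathbb R_{\ge0}$. An allocation is
\begin{itemize}
\item \emph{EF$f(\alpha)$} if $u_i(A_j)-u_i(A_i)\le f(\alpha_i)\,w_i(M_j)$ for all $i,j\in N$;
\item \emph{PROP$f(\alpha)$} if $\frac1n-u_i(A_i)\le f(\alpha_i)\,w_i(M\setminus M_i)$ for all $i\in N$.
\end{itemize}
\end{definition}

These are the notions of \citet{LLLW}, with the exact inequality required when there is no good to refer to. Taking $f\equiv1$ gives EF1 and PROP1.

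\begin{definition}[PO \& MNW]
An allocation is \emph{Pareto optimal (PO)} if no allocation makes some agent better off and no agent worse off.
It has \emph{maximum Nash welfare (MNW)} if it gives positive utility to as many agents as possible and, among such allocations, has the largest product of positive utilities.
\end{definition}

Every MNW allocation is PO. We use one classical result.

\begin{theorem}[\citealp{DS}]\label{thm:ds}
The set of matrices $(u_i(C_j))_{i,j\in N}$, over all measurable partitions $(C_1,\dots,C_n)$ of $C$, is compact and convex.
\end{theorem}

By compactness, the utility vectors of allocations form a compact set, so MNW allocations exist.
By convexity, for all $x_1,\dots,x_n\ge0$ with sum $1$ there is a partition with $u_i(C_j)=x_jc_i$ for all $i,j$. We call it a \emph{consensus division with shares $x$}.
Its pieces can be taken to be finite unions of intervals. To see this, apply repeatedly the theorem of \citet{SW}: for finitely many nonatomic probability measures on an interval and any $\beta\in[0,1]$, some finite union of intervals has measure $\beta$ under all of them.
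For piecewise-constant densities, one simply splits every segment on which all densities are constant in the proportions $x$.

In the Robertson--Webb (RW) model \citep{RW}, an algorithm may ask an agent to evaluate an interval, or to mark the shortest interval with a given left endpoint and a given value. Each query takes unit time.

\section{Envy-freeness up to the Optimal Fraction}\label{sec:ef}

This section determines the functions $f$ for which EF$f(\alpha)$ can be guaranteed. We give an algorithm, analyze it, and then show that its guarantee is optimal at every ratio.

\subsection{The Algorithm}

Algorithm~\ref{alg:ef} rescales the utilities so that the cake is worth $n-1$ to every agent who values it at all.
It allocates the indivisible goods by the iterated matching procedure of \citet{BDNSV}.
It then treats the cake as $n-1$ units of money.
Since a single good may be worth far more than one unit, the money may not suffice to remove all envy. The payments are therefore computed from discounted weights $W'$ instead of the envies $W$.

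\begin{algorithm}[ht]
\caption{Finding an EF$\varphi_n(\alpha)$ allocation}\label{alg:ef}
Add dummy goods of value $0$ so that $|M|=Tn$ for an integer $T\ge1$\;
For each $i$, let $\bar u_i=\frac{n-1}{c_i}u_i$ if $c_i>0$, and $\bar u_i=u_i$ otherwise\;
\For{$t=1,\dots,T$}{
Choose distinct unallocated goods $o_1^t,\dots,o_n^t$ maximizing $\sum_i\bar u_i(o_i^t)$, and give $o_i^t$ to agent $i$\;
}
Let $M_i=\{o_i^1,\dots,o_i^T\}$. On the complete directed graph on $N$, set
$W(i,j)=\bar u_i(M_j)-\bar u_i(M_i)$ and $W'(i,j)=W(i,j)-(\bar u_i(o_j^1)-1)^+$\;
Let $h_i$ be the largest $W'$-weight of a simple path starting at $i$ (possibly with no arcs), and let $p_i=h_i-\min_jh_j$\;
Take a consensus division $(C_1,\dots,C_n)$ with shares $x_i=\frac{p_i}{n-1}+\frac1n\bigl(1-\frac{1}{n-1}\sum_jp_j\bigr)$\;
Discard the dummy goods and \Return $(M_1\cup C_1,\dots,M_n\cup C_n)$\;
\end{algorithm}

\subsection{Analysis}

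\begin{theorem}\label{thm:ef}
In every instance, Algorithm~\ref{alg:ef} returns an allocation with
\begin{equation}\label{eq:additive}
u_i(A_j)-u_i(A_i)\le\Bigl(w_i(M_j)-\frac{u_i(C)}{n-1}\Bigr)^+\qquad\text{for all }i,j\in N.
\end{equation}
This allocation is EF$\varphi_n(\alpha)$, and hence EF$\frac{n^2}{4(n-1)}\alpha$.
Apart from the consensus division, the algorithm runs in polynomial time.
\end{theorem}

The proof rests on the next lemma. Part (a) is due to \citet{BDNSV}. Part (b) adapts the telescoping argument of \citet[Proposition~3.1]{LMS}. Their bound uses the utility of the last agent on the path, whereas we need the utility of the agent before her.

\begin{lemma}\label{lem:path}
(a) No cycle has positive $W$-weight.
(b) If a simple path ends with the arc $(i,j)$, then its $W$-weight is at most $\bar u_i(o_j^1)$.
\end{lemma}

\begin{proof}
For (a), rotating the goods of round $t$ along the cycle gives another feasible choice for that round. So round $t$ contributes at most $0$ to the weight of the cycle.

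For (b), rename the agents so that the path is $1,2,\dots,k$ with $k\ge2$. Fix a round $t$ and consider the following choice.
Each agent $a\le k-2$ takes $o_{a+1}^t$.
Agent $k-1$ takes $o_k^{t+1}$ if $t<T$, and $o_1^T$ if $t=T$.
All other agents, including $k$, keep their goods of round $t$.
These goods are distinct and are available in round $t$. With the convention $\bar u_{k-1}(o_k^{T+1})=0$, optimality and nonnegativity give
\[
\sum_{a=1}^{k-2}\bar u_a(o_{a+1}^t)+\bar u_{k-1}(o_k^{t+1})\le\sum_{a=1}^{k-1}\bar u_a(o_a^t).
\]
Equivalently,
\[
\sum_{a=1}^{k-1}\bigl(\bar u_a(o_{a+1}^t)-\bar u_a(o_a^t)\bigr)\le\bar u_{k-1}(o_k^t)-\bar u_{k-1}(o_k^{t+1}).
\]
Summed over $t$, the left side is the weight of the path and the right side is $\bar u_{k-1}(o_k^1)$.
\end{proof}

\begin{lemma}\label{lem:pay}
The payments satisfy $p_i\ge0$, $\sum_ip_i\le n-1$, and $p_i-p_j\ge W'(i,j)$ for all $i\ne j$.
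\end{lemma}

\begin{proof}
Take a simple path with last arc $(i,j)$, and let $b=\bar u_i(o_j^1)$.
All discounts are nonnegative, and the last one is $(b-1)^+$. By Lemma~\ref{lem:path}(b), the $W'$-weight of the path is at most $b-(b-1)^+\le1$.
Thus every $h_i$ lies in $[0,1]$. Hence every $p_i$ lies in $[0,1]$, and since some $p_i$ is $0$, their sum is at most $n-1$.

As $W'\le W$, Lemma~\ref{lem:path}(a) shows that no cycle has positive $W'$-weight.
So $h_i$ is also the largest weight of a walk starting at $i$, which gives $h_i\ge W'(i,j)+h_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
By Lemma~\ref{lem:pay}, the shares $x_i$ are nonnegative, and they sum to $1$.
Fix $i\neq j$. If $c_i>0$, then $\bar u_i(C_j)-\bar u_i(C_i)=(n-1)(x_j-x_i)=p_j-p_i$. Therefore
\[
\bar u_i(A_j)-\bar u_i(A_i)=W(i,j)+p_j-p_i\le W(i,j)-W'(i,j)=(\bar u_i(o_j^1)-1)^+.
\]
Multiplying by $\frac{c_i}{n-1}$ and using $u_i(o_j^1)\le w_i(M_j)$ yields \eqref{eq:additive}.
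If $c_i=0$, the envy equals $W(i,j)$, and \eqref{eq:additive} follows from Lemma~\ref{lem:path}(b) for the path with the single arc $(i,j)$.

Now let $w=w_i(M_j)$ and $\alpha=\alpha_i$, so that $w\le\alpha$. If $\alpha=0$, there is no envy. Otherwise,
\[
\Bigl(w-\frac{1-\alpha}{n-1}\Bigr)^+\le\Bigl(1-\frac{1-\alpha}{(n-1)\alpha}\Bigr)^+w=\varphi_n(\alpha)\,w.
\]
Moreover, $4(n\alpha-1)\le n^2\alpha^2$, so $\varphi_n(\alpha)\le\frac{n^2}{4(n-1)}\alpha$, with equality at $\alpha=\frac2n$.

The running time is that of $T$ maximum-weight matchings and a heaviest-path computation in a graph without positive cycles.
\end{proof}

\subsection{Impossibility Result}

\begin{theorem}\label{thm:efchar}
Every $n$-agent instance has an EF$f(\alpha)$ allocation if and only if $f(\alpha)\ge\varphi_n(\alpha)$ for all $\alpha\in[0,1]$.
In particular, EF$g\alpha$ can be guaranteed for a coefficient $g$ if and only if $g\ge\frac{n^2}{4(n-1)}$.
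\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:ef}. For necessity, only $\alpha>\frac1n$ matters.
Take identical agents, one good of value $\alpha$, and a cake of value $1-\alpha$. (\citet{LLLW} use $\alpha=\frac2n$.)
Some agent without the good has utility at most $\frac{1-\alpha}{n-1}$. Her envy toward its holder is at least $\alpha-\frac{1-\alpha}{n-1}=\varphi_n(\alpha)\cdot\alpha$.
The last statement follows because the maximum of $\varphi_n(\alpha)/\alpha$ is $\frac{n^2}{4(n-1)}$.
\end{proof}

\section{Existence and Computation of PROP$\psi_n(\alpha)$}\label{sec:prop}

We now determine the optimal fraction for proportionality. We begin by comparing $\psi_n$ with linear functions.

\begin{lemma}\label{lem:psi}
For all $\alpha\in[0,1]$, we have $\psi_n(\alpha)\le\frac{n-1}{n}\alpha$, with equality at $\alpha=1$, and $\psi_n(\alpha)\le\alpha/(1+\sqrt{1-\alpha})^2$.
\end{lemma}

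\begin{proof}
Let $\alpha>0$, $c=1-\alpha$ and $k\in[n-1]$. Then
\begin{equation}\label{eq:term}
\frac{k(n\alpha-k)}{n(n-k)\alpha}=\frac kn\Bigl(1-\frac{kc}{(n-k)\alpha}\Bigr).
\end{equation}
With $x=\frac{k}{n-1}\le1$, this is at most $\frac{n-1}{n}x(1-\frac{xc}{\alpha})$.
Further, $x(1-\frac{xc}{\alpha})\le\alpha$, because $\alpha^2-x\alpha+x^2c=(\alpha-x)^2+\alpha x(1-x)\ge0$.
At $\alpha=1$, the choice $k=n-1$ gives equality.
For the second bound, put $z=1-\frac kn$. Then \eqref{eq:term} equals $\frac1\alpha(1+c-z-\frac cz)$, which is at most $\frac1\alpha(1-\sqrt c)^2=\alpha/(1+\sqrt c)^2$.
\end{proof}

\subsection{The Algorithm}

Each agent $i$ lists the goods in nonincreasing order of value, with ties fixed once and for all.
Let $v_i(\ell)$ be her value for the $\ell$-th good on her list, and let $v_i(\ell)=0$ for $\ell>m$.
We call the elements of $[m]$ \emph{ranks}, and write $v_i(R)=\sum_{\ell\in R}v_i(\ell)$.
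As in \citet{BL}, an allocation of the ranks is turned into an allocation of $M$ by \emph{picking}: for $\ell=1,\dots,m$, the owner of rank $\ell$ takes the first remaining good on her list.

Algorithm~\ref{alg:prop} deals the ranks cyclically into $n$ sets.
Each agent computes the level $y_i$ to which the cake, in her view, could raise the poorer sets.
A moving knife then matches the agents to the sets.

\begin{algorithm}[ht]
\caption{Finding a PROP$\psi_n(\alpha)$ allocation}\label{alg:prop}
For $j\in[n]$, let $R_j=\{j,j+n,j+2n,\dots\}\cap[m]$\;
For each $i$, let $y_i$ be the unique $y\ge v_i(R_n)$ with $\sum_{j}(y-v_i(R_j))^+=c_i$\;
\For{$j=1,\dots,n-1$}{
Each remaining agent $i$ marks the shortest prefix of the remaining cake worth $(y_i-v_i(R_j))^+$ to her\;
An agent with the leftmost mark leaves with her prefix and the ranks $R_j$\;
}
The last agent receives the remaining cake and the ranks $R_n$\;
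Turn the ranks into goods by picking, and \Return the allocation\;
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:prop}
Algorithm~\ref{alg:prop} returns a PROP$\psi_n(\alpha)$ allocation in polynomial time, using $O(n^2)$ RW queries.
\end{theorem}

We need two lemmas, both of which will be used again in Section~\ref{sec:po}.

\begin{lemma}\label{lem:pick}
If agent $i$ owns the set of ranks $R$, then picking gives her $u_i(M_i)\ge v_i(R)$.
If moreover $1\notin R$ and $M_i$ contains the first $r$ goods on her list, then $u_i(M_i)\ge v_i(R)+v_i(1)-v_i(r+1)$.
\end{lemma}

\begin{proof}
Only $\ell-1$ goods are gone at step $\ell$, so her pick at that step is worth at least $v_i(\ell)$.
In the second situation, for each $a\le r$ her $a$-th pick is the $a$-th good on her list, while the $a$-th smallest element of $R$ is at least $a+1$.
She therefore gains at least $\sum_{a\le r}(v_i(a)-v_i(a+1))$ over $v_i(R)$.
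\end{proof}

In the next lemma, one should think of $k$ bundles without cake that exceed a level $y$ by $e$ on average.

\begin{lemma}\label{lem:excess}
Let $\alpha\in[0,1]$, $k\in[n-1]$ and $\sigma=\frac{1-\alpha}{n-k}$. Let $y\ge0$ and $e,w>0$ satisfy $k(y+e)\le\alpha$. If
\begin{equation}\label{eq:key}
(w-e)(y+e)\ge\sigma w,
\end{equation}
then $ke\le n\,\psi_n(\alpha)\,w$. Inequality \eqref{eq:key} holds whenever $\sigma\le\min\{y,w-e\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:key}, we have $\frac ew\le1-\frac{\sigma}{y+e}\le1-\frac{k\sigma}{\alpha}$. Multiplying by $\frac kn$ and using \eqref{eq:term} proves the first statement.
Now let $\sigma\le\min\{y,w-e\}$. If $y+e\ge w$, then \eqref{eq:key} is immediate. Otherwise, $(w-e)(y+e)=yw+e(w-y-e)\ge\sigma w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Fix an agent $i$, drop the subscript from $v_i,y_i,c_i,\alpha_i$, and write $\psi=\psi_n(\alpha)$.
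Since $v$ is nonincreasing,
\[
v(R_1)\ge v(R_2)\ge\dots\ge v(R_n)\ge v(R_1)-v(1).
\]
In particular, $y$ is well defined. Its definition gives $\sum_j\max\{y,v(R_j)\}=1$.

We first show that $y\ge\frac1n-\psi\,v(1)$.
Let $k\le n-1$ be the number of sets with $v(R_j)>y$. If $k=0$, then $y=\frac1n$.
Otherwise, let $y+e$ be the average value of these $k$ sets. Then $ke=1-ny$ and $k(y+e)\le\alpha$.
The other $n-k$ sets absorb the whole cake, so $\sigma=\frac{c}{n-k}\le y-v(R_n)\le y$.
Also, $y+e\le v(R_1)\le v(1)+v(R_n)\le v(1)+y-\sigma$, that is, $\sigma\le v(1)-e$.
Lemma~\ref{lem:excess} with $w=v(1)$ gives $1-ny\le n\psi\,v(1)$, as required.

While agent $i$ remains, the piece removed in iteration $j$ is worth at most $(y-v(R_j))^+$ to her.
These amounts sum to $c$ over $j\in[n]$. Hence she can always place her mark, and if she receives $R_j$ (even for $j=n$), then
\[
v(R_j)+u_i(C_i)\ge\max\{y,v(R_j)\}.
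\]
If $j=1$, the right side is the largest of $n$ numbers with sum $1$. So $u_i(A_i)\ge\frac1n$ by Lemma~\ref{lem:pick}.
If $j\ge2$, let $r$ be maximal such that $M_i$ contains the first $r$ goods on her list, so that $w_i(M\setminus M_i)=v(r+1)$.
By Lemma~\ref{lem:pick} and $\psi\le1$,
\[
u_i(A_i)\ge y+v(1)-v(r+1)\ge\frac1n-\psi\,v(1)+\psi\bigl(v(1)-v(r+1)\bigr)=\frac1n-\psi\,v(r+1).
\]

The algorithm uses $n$ evaluations and $O(n^2)$ marks. Each $y_i$ solves a piecewise-linear equation with at most $n$ pieces, so the running time is polynomial.
\end{proof}

\subsection{Impossibility Result}

\begin{theorem}\label{thm:propchar}
Every $n$-agent instance has a PROP$f(\alpha)$ allocation if and only if $f(\alpha)\ge\psi_n(\alpha)$ for all $\alpha\in[0,1]$.
In particular, PROP$g\alpha$ can be guaranteed for a coefficient $g$ if and only if $g\ge\frac{n-1}{n}$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:prop}. For necessity, let $\alpha>0$ and $k\in[n-1]$.
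Take identical agents, $k$ goods of value $\frac\alpha k$ each, and a cake of value $1-\alpha$. (\citet{LLLW} use $k=n-1$.)
At least $n-k$ agents receive no good, and one of them has utility at most $\frac{1-\alpha}{n-k}$.
Hence $f(\alpha)\cdot\frac\alpha k\ge\frac1n-\frac{1-\alpha}{n-k}=\frac{n\alpha-k}{n(n-k)}$.
Maximizing over $k$ and using $f\ge0$ gives $f(\alpha)\ge\psi_n(\alpha)$.
The last statement follows from Lemma~\ref{lem:psi}.
\end{proof}

\section{Compatibility with PO}\label{sec:po}

In this section, we first show that efficiency does not worsen the optimal guarantee for proportionality. We then combine efficiency with EF$n\alpha$.

\subsection{PROP$\psi_n(\alpha)$ and PO}

\begin{theorem}\label{thm:proppo}
Every instance has an allocation that is PROP$\psi_n(\alpha)$ and PO.
\end{theorem}

Maximizing Nash welfare cannot prove this, since that rule may violate PROP$(1-\varepsilon)\alpha$ \citep{LLLW}.
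Nor is it enough to take an arbitrary Pareto improvement of a fair allocation: an agent who acquires her best good can no longer invoke it in the definition.
We therefore use a utility target that implies fairness regardless of which goods the agent holds.

Call $r\in\{0,\dots,m\}$ \emph{critical} for agent $i$ if $v_i([r])<\frac1n-\psi_n(\alpha_i)\,v_i(r+1)$. Define her \emph{target} as
\[
s_i=\max\Bigl\{\frac1n-\psi_n(\alpha_i)\,v_i(r+1): r\text{ is critical for }i\Bigr\},
\]
with $s_i=0$ if no $r$ is critical. Note that $0\le s_i\le\frac1n$.

\begin{claim}\label{clm:target}
If $u_i(A_i)\ge s_i$ for all $i$, then $\mathcal A$ is PROP$\psi_n(\alpha)$.
\end{claim}

\begin{proof}
Let $r$ be maximal such that $M_i$ contains the first $r$ goods on the list of agent $i$. Then $w_i(M\setminus M_i)=v_i(r+1)$.
If $r$ is critical, the required inequality follows from $u_i(A_i)\ge s_i$. Otherwise it follows from $u_i(A_i)\ge v_i([r])$.
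\end{proof}

To reach all targets, we distribute the ranks and one unit of money, which stands for the cake.
A set of ranks $P$ with an amount $x$ of money is worth $v_i(P)+xc_i$ to agent $i$.

\paragraph{The procedure}
Suppose that $t\ge2$ agents remain, together with ranks $R=\{\ell_1<\ell_2<\cdots\}$ and money $z$. One \emph{round} proceeds as follows.
\begin{enumerate}
\item Let $B=\{\ell_1,\ell_{t+1},\ell_{2t+1},\dots\}$. An \emph{offer} is a pair $(P,x)$, where $P$ is a possibly empty initial segment of $B$ and $0\le x\le\frac{z}{t-1}$. We call $\frac{z}{t-1}$ the \emph{cap} of the round.
\item Order the offers first by $|P|$ and then by $x$. Find the first offer that is worth at least $s_i$ to some remaining agent $i$. One such agent leaves with it.
\end{enumerate}
The last agent receives everything that is left.

For a state with $t\ge1$ agents, put $L_i=v_i(\{\ell_t,\ell_{2t},\ell_{3t},\dots\})$, and define $B$ as above. Since $v_i$ is nonincreasing,
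\begin{equation}\label{eq:cyclic}
tL_i\le v_i(R)\le t\,v_i(B),\qquad\text{and}\qquad v_i(B)\le v_i(\ell_1)+L_i\quad\text{if }R\neq\emptyset.
\end{equation}

\begin{claim}\label{clm:monotone}
Neither the cap nor any $L_i$ decreases during the procedure.
\end{claim}

\begin{proof}
A round with $t\ge3$ agents leaves at least $z\frac{t-2}{t-1}$ money, so the next cap is at least $\frac{z}{t-1}$.
Next, consider a round with $t\ge2$ agents and an integer $a\ge1$ with $at\le|R|$. The round removes at most $a$ of the ranks $\ell_1,\dots,\ell_{at}$.
Afterwards, the $a(t-1)$-th smallest remaining rank is therefore at most $\ell_{at}$. Summing the values over $a$ shows that $L_i$ does not decrease.
\end{proof}

\begin{lemma}\label{lem:invariant}
Every round is well defined. Whenever $t\ge1$ agents remain, each remaining agent $i$ satisfies $v_i(R)+zc_i\ge ts_i$.
\end{lemma}

\begin{proof}
The inequality holds initially, because $s_i\le\frac1n$.
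While it holds, \eqref{eq:cyclic} shows that the offer $(B,\frac{z}{t-1})$ meets every remaining target. For each $P$, the acceptable amounts $x$ form a closed set, so a first acceptable offer exists.

Suppose that the inequality first fails after some round, for a remaining agent $i$, and stop the procedure there.
Drop the subscript $i$ and put $y=s_i$. Then $y>0$, so there is a critical $r$ such that, with $w=v(r+1)$,
\begin{equation}\label{eq:y}
y=\frac1n-\psi_n(\alpha)\,w\qquad\text{and}\qquad v([r])<y.
\end{equation}

Call a round \emph{heavy} if the offer $(P,x)$ taken in it is worth more than $y$ to agent $i$.
In a heavy round $x=0$, since otherwise she would have accepted an earlier offer with slightly less money. Consequently $P\ne\emptyset$.
The last round is heavy, because it broke the inequality.
Let $k\in[n-1]$ be the number of heavy rounds. Let $P_1,\dots,P_k$ be their sets of ranks, in chronological order, and write
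\[
v(P_j)=y+e_j,\qquad e=\frac1k\sum_{j=1}^ke_j>0,\qquad\sigma=\frac{c}{n-k}.
\]
The sets $P_j$ are disjoint, so $k(y+e)\le\alpha$.
If $t$ agents remain at the end, the offers taken are worth at most $(n-t)y+ke$ in total, and the remainder is worth less than $ty$. Thus $1<ny+ke$, and \eqref{eq:y} gives
\begin{equation}\label{eq:fail}
ke>n\,\psi_n(\alpha)\,w.
\end{equation}
We will show that $w>0$ and that \eqref{eq:key} holds. Then Lemma~\ref{lem:excess} contradicts \eqref{eq:fail}.

\emph{A first bound on $e_j$.}
Let $\tau_j$ be agent $i$'s value for the cap of the $j$-th heavy round, and let $t'$ be the number of agents at its start.
The money then present is worth $(t'-1)\tau_j$.
There were $n-t'-(j-1)$ earlier rounds that were not heavy. By Claim~\ref{clm:monotone}, each of them used money worth at most $\tau_j$.
Hence $c\le(n-j)\tau_j$.

By \eqref{eq:y}, $P_j$ is not contained in $[r]$, so its largest rank has value at most $w$.
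The set $P_j$ without this rank, together with the full cap, was an earlier offer, and so is worth less than $y$. Therefore $(y+e_j-w)+\tau_j<y$, and
\begin{equation}\label{eq:first}
w-e_j>\tau_j\ge\frac{c}{n-j}\ge0.
\end{equation}
In particular, $w>0$.

\emph{A second bound on $e_j$.}
The last round starts with $t+1$ agents and uses no money. So the money left at the end is worth $t\tau_k\ge t\sigma$.
The remaining ranks are then worth less than $t(y-\sigma)$.
By \eqref{eq:cyclic}, we have $0\le L<y-\sigma$ at the end, and by Claim~\ref{clm:monotone} the same holds at all earlier times. In particular, $\sigma<y$.
Let $\gamma_j=v(\min P_j)$. Applying \eqref{eq:cyclic} in the $j$-th heavy round gives $y+e_j\le v(B)<\gamma_j+y-\sigma$, that is,
\begin{equation}\label{eq:second}
e_j<\gamma_j-\sigma.
\end{equation}

The rank $\min P_j$ is the smallest one available in its round, so it increases with $j$.
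Let $q\in\{0,\dots,k\}$ be such that $\min P_j\le r$ exactly for $j\le q$.
Then $\gamma_j\ge w$ for $j\le q$ and $\gamma_j\le w$ for $j>q$. By \eqref{eq:y} and \eqref{eq:second},
\begin{equation}\label{eq:q}
qw\le\gamma_1+\dots+\gamma_q<y,\qquad\text{and}\qquad w-e_j>\sigma\quad\text{for all }j>q.
\end{equation}

\emph{Proof of \eqref{eq:key}.}
If $w-e\ge\sigma$, then \eqref{eq:key} follows from $\sigma<y$ and the last part of Lemma~\ref{lem:excess}.
So assume that $\delta:=\sigma-(w-e)>0$.
Then $q\ge1$ by \eqref{eq:q}, and $k\ge2$ by \eqref{eq:first}. Two cases remain.

\begin{itemize}
\item Case 1: $q\ge2$. Put $d=k-q$. Since $n-k\ge1$, we have $\frac{c}{n-q}=\sigma\frac{n-k}{n-k+d}\ge\frac{\sigma}{d+1}$.
Using \eqref{eq:q} for $j>q$ and \eqref{eq:first} for $j\le q$, we get
\[
k(w-e)=\sum_{j=1}^k(w-e_j)\ge d\sigma+\frac{\sigma}{d+1}=\sigma\Bigl(1+\frac{d^2}{d+1}\Bigr).
\]
For every integer $d\ge0$, we have $\frac{d^2}{d+1}\ge\frac d2\ge\frac dq$. So the right side is at least $\sigma\frac kq$, and $q(w-e)\ge\sigma$.
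Together with $y>qw$, this yields $(w-e)(y+e)\ge(w-e)qw\ge\sigma w$.

\item Case 2: $q=1$. By \eqref{eq:q},
\[
k\delta=\sum_{j=1}^k(\sigma-w+e_j)\le\sigma-w+e_1.
\]
The right side is less than $\sigma$ by \eqref{eq:first}. It is also less than $\gamma_1-w<y-w$ by \eqref{eq:second} and \eqref{eq:q}.
Since $k\ge2$, we obtain $2\delta<\sigma$ and $\delta<y-w$. Substituting $w-e=\sigma-\delta$ gives
\[
(w-e)(y+e)-\sigma w=(\sigma-\delta)(y-w-\delta)+e(\sigma-2\delta)\ge0.
\]
\end{itemize}
Thus \eqref{eq:key} holds in every case, which gives the contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proppo}]
By Lemma~\ref{lem:invariant}, the procedure gives every agent $i$, including the last, ranks and money worth at least $s_i$.
Turn the ranks into goods by picking, and take a consensus division whose shares are the amounts of money.
By Lemma~\ref{lem:pick}, the resulting allocation has $u_i(A_i)\ge s_i$ for all $i$.
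Among all allocations with this property, choose one that maximizes the sum of the utilities. It exists by Theorem~\ref{thm:ds}.
It is PO, because a Pareto improvement would meet the same targets with a larger sum. It is PROP$\psi_n(\alpha)$ by Claim~\ref{clm:target}.
\end{proof}

\subsection{EF$n\alpha$ and PO}

\begin{theorem}\label{thm:mnw}
Every MNW allocation is EF$f(\alpha)$ for $f(\alpha)=\min\{1,n\alpha\}$. Hence every instance has an EF$n\alpha$ and PO allocation.
\end{theorem}

\begin{proof}
Fix an MNW allocation and an agent $i$, and let $y=u_i(A_i)$ and $\alpha=\alpha_i$.

Suppose first that $y=0$. No other bundle $A_j$ can be split into two parts that both have positive value for $i$. Indeed, giving $i$ the part that $j$ values less would increase the number of agents with positive utility.
Hence $u_i(C)=0$, and each $M_j$ contains at most one good of positive value for $i$.
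So $f(\alpha)=f(1)=1$ and $u_i(A_j)\le w_i(M_j)$, as required.

Now let $y>0$. For every $j\ne i$,
\begin{equation}\label{eq:mnw}
\frac{u_i(C_j)}{y}+\sum_{o\in M_j}\frac{u_i(o)}{y+u_i(o)}\le1.
\end{equation}
This inequality is from \citet[Section~5]{LLLW}. We recall the argument, since it is stated there under additional assumptions.
If $u_j(A_j)=0$, then $u_i(A_j)=0$ by Pareto optimality, and \eqref{eq:mnw} is trivial.
Otherwise, moving any part $S$ of $A_j$ to agent $i$ cannot increase the product of their utilities, so $(u_j(A_j)-u_j(S))(y+u_i(S))\le u_j(A_j)\,y$.
This rearranges to $\frac{u_i(S)}{y+u_i(S)}\le\frac{u_j(S)}{u_j(A_j)}$.
Sum this over the single goods of $M_j$ and over a partition of $C_j$ into $K$ pieces of equal value for $i$. Letting $K\to\infty$ gives \eqref{eq:mnw}.

Fix $j\ne i$, and put $a=u_i(M_j)$, $w=w_i(M_j)$ and $\theta=\frac{a}{y+w}$.
By \eqref{eq:mnw}, we have $\theta\le1$ and $u_i(C_j)\le(1-\theta)y$. Hence
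\[
u_i(A_j)-y\le a-\theta y=\theta w.
\]
It remains to show that $\theta\le n\alpha$.
By \eqref{eq:mnw} and $u_i(C_i)\le y$, each of the other $n-1$ pieces of cake is worth at most $y$ to agent $i$. So $1-\alpha\le ny-\theta y$, and
\[
1-\alpha+a\le ny+\theta w\le n(y+w).
\]
Finally, $a\le\alpha$ implies $a\le\alpha(1-\alpha+a)$. Thus $a\le n\alpha(y+w)$, which says that $\theta\le n\alpha$.
\end{proof}

The coefficient $n$ cannot be improved for this rule.

\begin{theorem}\label{thm:mnwtight}
For every $n\ge2$ and $\varepsilon\in(0,n)$, some $n$-agent instance has an MNW allocation that is not EF$(n-\varepsilon)\alpha$.
\end{theorem}

\begin{proof}
We state the utilities before normalization. Take $k\ge2$ goods and a cake consisting of $n-1$ intervals $I_1,I_3,\dots,I_n$.
Agent $1$ values each good at $1$ and each interval uniformly at $k-1$.
Agent $2$ values only the goods, at $1$ each. Each agent $j\ge3$ values only $I_j$, uniformly.
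Let $\mathcal A$ give $M$ to agent $2$ and $I_j$ to each agent $j\ne2$.

Consider any allocation. Suppose that agent $2$ has $k-t$ goods and each agent $j\ge3$ has a fraction $1-x_j$ of $I_j$.
The product of all utilities, divided by that of $\mathcal A$, is at most
\[
\Bigl(1+\frac{t}{k-1}+\sum_{j\ge3}x_j\Bigr)\Bigl(1-\frac tk\Bigr)\prod_{j\ge3}(1-x_j)
\le\Bigl(1-\frac{t(t-1)}{k(k-1)}\Bigr)\prod_{j\ge3}(1-x_j^2)\le1.
\]
So $\mathcal A$ is an MNW allocation. In it, agent $1$ envies agent $2$ by exactly one good.
As $k$ grows, $\alpha_1=\frac{k}{k+(n-1)(k-1)}$ tends to $\frac1n$, so $(n-\varepsilon)\alpha_1<1$ for large $k$.
\end{proof}

\section{Relation with Other Guarantees}\label{sec:relation}

Inequality \eqref{eq:additive} has several further consequences. In particular, one allocation attains both optimal linear coefficients.

\begin{corollary}\label{cor:both}
The allocation returned by Algorithm~\ref{alg:ef} is simultaneously EF1, EF$\frac{n^2}{4(n-1)}\alpha$ and PROP$\frac{n-1}{n}\alpha$.
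Moreover, every agent $i$ with $u_i(C)\ge(n-1)\,w_i(M)$ envies nobody.
\end{corollary}

\begin{proof}
Only the statement on proportionality is not immediate from Theorem~\ref{thm:ef}.
Let $w=w_i(M\setminus M_i)$. Summing \eqref{eq:additive} over $j\ne i$ gives
\[
1-n\,u_i(A_i)\le\min\bigl\{\alpha_i,\ ((n-1)w-c_i)^+\bigr\}.
\]
If $(n-1)w\ge1$, the first term is at most $(n-1)\alpha_iw$.
Otherwise $c_i\ge(n-1)wc_i$, so the second term is at most $(n-1)w(1-c_i)=(n-1)\alpha_iw$.
\end{proof}

When \emph{all} agents satisfy $u_i(C)\ge(n-1)\,w_i(M)$, the last statement is the total subsidy bound of \citet{BDNSV} combined with a consensus division.
Corollary~\ref{cor:both} gives this protection to each such agent individually, with no assumption on the others.

\section{Conclusion}\label{sec:conclusion}

For additive utilities over mixed goods, we have identified the smallest fraction of a good by which envy-freeness and proportionality must be relaxed, for every number of agents and every indivisibility ratio.
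For proportionality, the same fraction is compatible with Pareto optimality.
For envy-freeness with Pareto optimality and $n\ge3$, the best linear coefficient lies between $\frac{n^2}{4(n-1)}$ and $n$. By Theorem~\ref{thm:mnwtight}, an arbitrary MNW allocation will not improve the upper bound.
It also remains to decide whether $\varphi_n$ and $\psi_n$ can always be attained by a single allocation, and whether an EF$\varphi_n(\alpha)$ allocation can be found with polynomially many RW queries.

\end{document}
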